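# Antimodes off the Line: Exact Detection Boundaries for Mode Hunting in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burman and Polonik test whether two given points belong to distinct modal regions by looking for an antimode on the segment between them. Such an antimode may be bypassed by a curved ridge. We determine what it costs to guard against this. For $p$-variate densities with a known Lipschitz bound on the density or on its gradient, and under a mild condition on the density level, we find the smallest detectable depth of a separating valley, including the asymptotic minimax constant. We do so for the null hypothesis of a straight ridge when $p\ge2$, and for that of a ridge of bounded length when $p\ge3$. For $p\ge 3$, any fixed excess length, however small, multiplies the required sample size asymptotically by exactly $(1+\sqrt p)^2$ in the Lipschitz case, and by at least this factor in the smoother case. The least favourable densities are built from random spanning forests. For curved ridges in the plane, and for ridges of unrestricted length when $p\ge3$, we give bounds whose constants do not match.

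Keywords: antimode, cluster tree, exact constant, minimax testing, random spanning forest.

AMS subject classification: Primary 62G10; secondary 62C20, 62H30, 60C05.

## 1 Introduction

This paper asks how shallow a valley between two candidate modes can be and still be detected, and how the answer depends on the routes by which the candidates may be joined.

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbf R^p$, $p\ge2$, and let $x\ne y$ be given points. Burman and Polonik (2009), referred to as BP, test the hypothesis

$$f\ge\lambda_f:=\min\{f(x),f(y)\}\quad\text{on the segment from $x$ to $y$.}\tag{1}$$

They derive limit distributions for a pointwise and a global test statistic. Two questions remain. How much power can any test of (1) have? And what is lost if the test must also keep its level when $x$ and $y$ are joined by a curved ridge, and so lie in one modal region although (1) may fail?

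Let $\beta\in\{1,2\}$. Write $[g]$ for the Euclidean Lipschitz constant of $g$ if $\beta=1$, and for that of $\nabla g$ if $\beta=2$. The case $\beta=2$ is the uniform counterpart of the smoothness assumed in BP. Fix $L,\lambda>0$ and a closed ball $B_0$ with $x,y$ in its interior. Let $\mathcal F$ be the class of densities with $[f]\le L$ and $\lambda_f\le\lambda$. For $f\in\mathcal F$ consider:

- $H_0(\Lambda)$: there is a path from $x$ to $y$ in $B_0$, of length at most $\Lambda$, on which $f\ge\lambda_f$.
- $H_1(\delta)$: every path from $x$ to $y$ contains a point where $f\le\lambda_f-\delta$.

We call a path as in $H_0(\Lambda)$ a *ridge*. The choice $\Lambda=|x-y|$ gives (1), and $\Lambda=\infty$ allows all paths in $B_0$.

For $c>0$ put

$$\delta_n(c)=L^{\frac p{2\beta+p}}\Big(\frac{2\lambda c\,\log n}{(2\beta+p)\,n}\Big)^{\frac\beta{2\beta+p}}.\tag{2}$$

Let $\mathrm{Err}_n(\Lambda,c)$ be the infimum, over all tests, of the sum of the maximal error probabilities under $H_0(\Lambda)$ and $H_1(\delta_n(c))$. We call $c^*$ *critical* if $\mathrm{Err}_n$ tends to $1$ for $c<c^*$ and to $0$ for $c>c^*$. By (2), a ratio of critical values is the asymptotic ratio of the sample sizes needed to detect the same small depth.

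Two geometric constants $\kappa\le\kappa_0$ are defined in Section 2.1. They are equal and explicit for $\beta=1$. Under assumption A1 of Section 4 we prove:

(i) For the segment, the critical value is $1/\kappa_0$.

(ii) For $p\ge3$ and every fixed $\Lambda\in(|x-y|,\infty)$, the critical value is $(1+\sqrt p)^2/\kappa$.

The factor in (ii) has the following origin. At the relevant resolution $h$, a ridge can be cut in about $h^{-1}$ places. A sufficiently convoluted valley can be bridged in about $h^{-p}$ places. We construct a random density for which both uncertainties are present at once, and then the square roots of the two exponents add.

We close the introduction with a discussion of earlier work. The alternative $H_1(\delta)$ is the $\delta$-separation of Wang, Lu and Rinaldo (2019). Building on Chaudhuri et al. (2014), they show that cluster trees can be recovered at the sup-norm rate appearing in (2), and they give minimax lower bounds. Kim et al. (2016) construct confidence sets for cluster trees, and Eckle et al. (2016) give multiscale tests for multivariate modes. These papers do not determine exact constants. The rate in (2) is not claimed to be new.

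Exact constants are known for sup-norm estimation and testing (Donoho 1994; Korostelev and Nussbaum 1999; Lepski and Tsybakov 2000) and for qualitative hypotheses in one dimension (Dümbgen and Spokoiny 2001; Dümbgen and Walther 2008). From this work we take the principle that a local extremal problem fixes the constant, and (i) is a result of that type. To our knowledge, (ii) is the first exact constant for a connectivity hypothesis on a multivariate density.

Arias-Castro et al. (2008) study the detection of an unknown path against pure noise, whereas both of our hypotheses are composite. Closest to our lower bound is Gu, Li and Xu (2025). They use a uniform spanning tree of the complete graph, with or without one edge, to find the order of the noisy query complexity of connectivity. We also compare a random tree with and without one edge. Our tree must in addition fit into $\mathbf R^p$, contain a short path, and lose nothing in either exponent.

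Section 2 describes the test and Section 3 gives examples. The results are stated in Section 4 and proved in Section 5. Section 6 contains the geometric and combinatorial tools.

## 2 The method

Throughout, $\delta=\delta_n(c)$, $h=(\delta/L)^{1/\beta}$ and $m=n^{1/(2\beta+p)}$. Thus

$$n\delta^2h^p=2\lambda c\log m,\qquad h\asymp(\log m)^{1/(2\beta+p)}/m.\tag{3}$$

We write $B(z,r)$ for an open ball, $B(r)=B(0,r)$, $u_1$ for the first unit vector, and $\|\cdot\|_A$ for the $L_2$-norm on $A$. The subscript is dropped if $A=\mathbf R^p$. The distribution with density $f$ is $F$, and $F_n$ is the empirical distribution.

The test inverts a confidence set, as in Donoho (1988). Its tuning constants are integers $R,J$ and numbers $\epsilon>0$, $a\ge1$. For ridges of bounded length, $a=1$.

**Step (I): Windows.** Let $C(z)$ be the cube of half-side $(R+2)h$ centred at the point of $h\mathbf Z^p$ nearest to $z$, with ties broken by a fixed rule. Divide it into cubical bins $b$ of side $h/J$ and volume $|b|$.

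**Step (II): Local discrepancies.** For a density $f$ put

$$d(z,f)^2=n\sum_{b\subset C(z)}\frac{(F_n(b)-F(b))^2}{\max\{F(b),\lambda|b|\}}.$$

Let $t_\gamma=(\sqrt\gamma+\epsilon)\sqrt{2\log m}$ and $t_*=(\log m)^{1/4}$.

**Step (III): Search for a ridge.** Accept $H_0(\Lambda)$ if there is an $f_0\in H_0(\Lambda)$ with a ridge $\Gamma$ such that

$$d(z,f_0)\le t_a\ \text{ for all }z\in\Gamma,\qquad d(x,f_0)\le t_*,\qquad d(y,f_0)\le t_*.\tag{4}$$

The decision depends on finitely many bin counts, so it is measurable. The test uses $\beta$, $L$ and $\lambda$, and we make no claim about its computational cost.

### 2.1 Note on the local geometry

A *gate* is a pair of functions $(g_0,g_1)$ on $\mathbf R^p$ with $[g_0],[g_1]\le1$ such that, for some $R_0$ and two points $z_-,z_+$ of norm $R_0$:

- On $\{|z|\ge R_0\}$ the two functions agree and are constant along rays from the origin.
- There is a polygonal path from $z_-$ to $z_+$ in $\{|z|\le R_0\}$ on which $g_0\ge1$.
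- The points $z_-$ and $z_+$ lie in different components of $\{g_1>0\}$.

The gate is *straight* if the path can be taken to be a diameter. Define

$$\kappa=\inf_{\text{gates}}\|g_0-g_1\|^2,\qquad\kappa_0=\inf_{\text{straight gates}}\|g_0-g_1\|^2.$$

These constants depend only on $p$ and $\beta$. If $\chi$ is smooth, compactly supported and equal to $1$ near the origin, then $g_1=(1-\chi)z_1^2/|z|^2$ and $g_0=g_1+\chi$ form a straight gate after a dilation. Hence $\kappa\le\kappa_0<\infty$. In any gate $g_0-g_1\ge1$ somewhere on the path, so $\kappa>0$ by Lemma 6.1.

## 3 Illustrations

### 3.1 Lipschitz densities

For $\beta=1$ the cheapest way to block a ridge is by a flat wall perpendicular to it (Proposition 4.4). This gives the following values.

| $p$ | 3 | 4 | 5 |
|---|---|---|---|
| $\kappa=\kappa_0$ | $\pi/15$ | $2\pi/45$ | $\pi^2/105$ |
| sample size ratio $(1+\sqrt p)^2$ | 7.46 | 9 | 10.47 |

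### 3.2 Hiding one edge in a lattice

Our lower bounds come from random subgraphs of the lattice box $\{0,\dots,N\}^p$, where $N\le m^{1-\eta}$ for some fixed $\eta>0$. A *scheme* with exponents $(\gamma_0,\gamma_1)$ and length $l=l_n$ consists, for each large $n$, of a random edge set $\omega$ and a random edge $e\notin\omega$ such that:

- (S1) The points $0$ and $Nu_1$ are connected in $\omega+e:=\omega\cup\{e\}$, but not in $\omega$.
- (S2) Given $\omega$, the edge $e$ is uniform on a set $S_0$. Given $\omega+e$, it is uniform on a set $S_1$.
- (S3) With probability tending to one, $|S_0|\ge m^{\gamma_0}$, $|S_1|\ge m^{\gamma_1}$, and $\omega+e$ contains a path from $0$ to $Nu_1$ with at most $l$ edges.

Here are two examples, both with $N=\lfloor m^{1-\eta}\rfloor$.

*One row.* Let $\omega+e$ consist of the $N$ edges on the first axis, and let $e$ be uniform among them. The exponents are $(0,1-2\eta)$ and $l=N$.

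*Parallel rows.* Take all edges within the two faces $z_1=0$ and $z_1=N$, and all edges parallel to $u_1$. From each row parallel to $u_1$ delete one uniformly chosen edge, independently, to obtain $\omega$. Let $e$ be the deleted edge of a uniformly chosen row. The exponents are $(1-2\eta)(p-1,1)$ and $l=O(N)$.

Parallel rows lead to the factor $(1+\sqrt{p-1})^2$. To reach $(1+\sqrt p)^2$, the edges that would restore the connection must fill the box, in the sense of exponents. Theorem 6.6 achieves this.

## 4 Large sample results

**Assumption.**

A1. Some density $f_*$ with $[f_*]\le L$ equals $\lambda$ on a neighbourhood of the segment from $x$ to $y$.

**Remark.** For given $L,x,y$, A1 holds for all sufficiently small $\lambda$. It is used only for the lower bounds. In all results $p$ is fixed and $\beta\in\{1,2\}$.

**Theorem 4.1** *Let $p\ge2$ and assume A1. For $\Lambda=|x-y|$ the critical value is $1/\kappa_0$.*

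The main result also allows the permitted length to grow with $n$.

**Theorem 4.2** *Let $p\ge3$ and assume A1. Let $1\le a\le p/2$ and $|x-y|<\Lambda<\infty$, and put $\Lambda_n=\Lambda m^{a-1}$. Then*

$$\lim_{n\to\infty}\mathrm{Err}_n(\Lambda_n,c)=\begin{cases}1&\text{if }c<(\sqrt a+\sqrt p)^2/\kappa,\\0&\text{if }c>(\sqrt a+\sqrt p)^2/\kappa.\end{cases}$$

*In particular, the critical value for a fixed length bound is $(1+\sqrt p)^2/\kappa$.*

In two further cases we obtain bounds but not the critical value.

**Theorem 4.3** *Assume A1.*

*(i) If $p\ge3$, then $\mathrm{Err}_n(\infty,c)$ tends to $1$ for $c<(1+2^{-1/2})^2p/\kappa$ and to $0$ for $c>4p/\kappa$.*

*(ii) If $p=2$ and $|x-y|<\Lambda<\infty$, then $\mathrm{Err}_n(\Lambda,c)$ tends to $1$ for $c<4/\kappa$ and to $0$ for $c>(1+\sqrt2)^2/\kappa$.*

**Proposition 4.4** *Let $\beta=1$, and let $v_{p-1}$ be the volume of the unit ball in $\mathbf R^{p-1}$. Then*

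$$\kappa=\kappa_0=\frac{4v_{p-1}}{p(p+1)(p+2)}.$$

**Discussion of the results.**

a) The normalizations in BP's Theorems 4.1 and 4.2 permit stochastic errors close to $n^{-2/(p+4)}$ and $n^{-2/(p+3)}$, respectively. Our Theorem 4.1 with $\beta=2$ shows that no test of (1) has uniform level and nontrivial uniform power over $\mathcal F$ at depths of either order. This is so even if the antimode is known to belong to a valley that separates $x$ from $y$.

b) For $a=1$, the ridges in the lower bound of Theorem 4.2 have length $|x-y|+o(1)$ and stay within distance $o(1)$ of the segment. The whole increase in sample size is therefore caused by ridges that are asymptotically straight.

c) In Theorem 4.3(i) the two depths $\delta_n(c)$ differ by less than ten percent, for every $p\ge3$. For $\beta=2$ we do not know whether $\kappa=\kappa_0$.

## 5 Proofs of main results

**Proof of the lower bounds in Theorems 4.1–4.3.** In each case we apply Proposition 6.5 to a scheme with a sufficiently small $\eta$. For Theorem 4.1 use one row. For Theorem 4.3(ii) use parallel rows, for which $hl\to0$.

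For Theorem 4.2 use Theorem 6.6 with $k=\lfloor(1-2\eta)\log_2m\rfloor$. For large $n$ we have $N\le m^{1-\eta}$, and we obtain a scheme with exponents $(1-3\eta)(p,a)$ and length $l=k^62^{ak}$. By (3), $hl=o(m^{a-1})$, while $\Lambda_n-|x-y|\ge(\Lambda-|x-y|)m^{a-1}$.

The lower bound in Theorem 4.3(i) follows from the case $a=p/2$, since $H_0(\Lambda_n)\subset H_0(\infty)$. □

**Proof of the upper bounds in Theorems 4.1–4.3.** For the segment put $a=1$, $E=1$ and $\kappa_*=\kappa_0$. Otherwise put $E=(\sqrt a+\sqrt p)^2$ and $\kappa_*=\kappa$, where $a=p$ in Theorem 4.3(i) and $a=1$ in Theorem 4.3(ii). Let $c>E/\kappa_*$ and choose $\epsilon$ with

$$(\sqrt E+2\epsilon)/\sqrt c+2\epsilon<\sqrt{\kappa_*-\epsilon}.\tag{5}$$

Take $R$ from Lemma 6.3. Fix $\eta\in(0,1/2)$ with $\eta|B(R)|^{1/2}\le\epsilon$. The integer $J$ will be chosen large in terms of these constants.

*Level.* As $z$ runs through a ridge, $C(z)$ takes $O(m^a)$ values. By Lemma 6.2, a true null density satisfies (4) with probability tending to one, uniformly.

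*Power.* Let the true density be $f_1\in H_1(\delta)$. There are $O(m^p)$ windows $C(z)$ with $z\in B_0$. Hence, with probability tending to one uniformly in $f_1$,

$$d(z,f_1)\le t_p\ \text{ for all }z\in B_0,\qquad d(x,f_1)\le t_*,\qquad d(y,f_1)\le t_*.\tag{6}$$

Suppose that (6) holds and that some $(f_0,\Gamma)$ satisfies (4). Define

$$g_i(w)=1+\frac{f_i(hw)-\lambda_{f_i}}\delta,\qquad\Delta(w)=\frac{f_0(hw)-f_1(hw)}\delta.$$

Then $[g_i]\le1$ and $g_0\ge1$ on $\Gamma/h$. The points $x/h$ and $y/h$ lie in different components of $\{g_1>0\}$.

Let $\Pi$ denote averaging over the rescaled bins. For a window $C=C(z)$, let $M_C$ be the largest of $\lambda$ and the bin averages of $f_0$ and $f_1$ in $C$. By (3) and the triangle inequality,

$$2\lambda c\log m\,\|\Pi\Delta\|^2_{C/h}=n\sum_{b\subset C}\frac{(F_0(b)-F_1(b))^2}{|b|}\le M_C\big(d(z,f_0)+d(z,f_1)\big)^2.\tag{7}$$

By Lemma 6.1, $M_C$ is uniformly bounded, and $\Delta$ has Lipschitz constant at most $C_R(1+\|\Delta\|_{C/h})$ on $C/h$. After enlarging $C_R$ this gives

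$$\|\Delta\|_{C/h}\le\|\Pi\Delta\|_{C/h}+C_R(1+\|\Delta\|_{C/h})/J.\tag{8}$$

For the windows at $x$ and $y$, (7) yields $\|\Pi\Delta\|_{C/h}=o(1)$. For large $J$ and $n$, (8) and Lemma 6.1 then give $|\Delta|\le\eta$ on $B(x/h,R)\cup B(y/h,R)$. In particular $|\lambda_{f_0}-\lambda_{f_1}|\le\eta\delta$, so $|g_0-g_1-\Delta|\le\eta$ everywhere. It follows that $g_1\ge1-2\eta>0$ on the part of $\Gamma/h$ in these two balls.

Lemma 6.3 now provides $z\in\Gamma$ with $f_1(z)\le\lambda_{f_1}-\delta$ and

$$\|g_0-g_1\|^2_{B(z/h,R)}\ge\kappa_*-\epsilon.\tag{9}$$

For the segment, both the applicability of the lemma and the point $z$ depend on $f_1$ alone. In that case we may add $d(z,f_1)\le t_*$ to the event (6). So in all cases

$$d(z,f_0)+d(z,f_1)\le(\sqrt E+2\epsilon)\sqrt{2\log m}.$$

The members of $\mathcal F$ are uniformly Lipschitz, so $f_1\le\lambda+o(1)$ on $C=C(z)$. Since $n|b|/\log m\to\infty$, (7) shows that the bin averages of $f_0$ and $f_1$ in $C$ differ by $o(1)$. Thus $M_C=\lambda+o(1)$. For large $J$ and $n$, (7) and (8) give

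$$\|g_0-g_1\|_{B(z/h,R)}\le\|\Delta\|_{C/h}+\epsilon\le(\sqrt E+2\epsilon)/\sqrt c+2\epsilon.$$

This contradicts (5) and (9). Hence the test rejects. □

**Proof of Proposition 4.4.** Write $z=(z_1,z')$ and

$$I=\int(1-|z_1|-|z'|)_+^2\,dz=\int_{-1}^1\int_0^{1-|t|}2(1-|t|-s)\,v_{p-1}s^{p-1}\,ds\,dt=\frac{4v_{p-1}}{p(p+1)(p+2)}.$$

Apply Lemma 6.3 to $g_0=(1-|z'|)_+$, $g_1=\min\{g_0,|z_1|\}$ and a long segment of the first axis centred at $0$. This gives $\kappa_0\le I$.

Conversely, take any gate, and let $d(z)$ be the distance from $z$ to its path. Let $U$ be the component of $\{g_1>0\}$ containing $z_-$. Let $\sigma$ be the signed distance to $\partial U$, negative in $U$. As $g_1=0$ on $\partial U$, we have

$$g_0-g_1\ge1-d-|\sigma|,\qquad\sigma(z_-)\le-1,\qquad\sigma(z_+)\ge1.$$

Fix $t$ and $0<s<1-|t|$, and slide the centre of a ball of radius $s$ along the path. The ball starts inside $\{\sigma<t\}$ and ends outside it, so at some moment this open set fills exactly half of the ball. By the relative isoperimetric inequality (Bokowski and Sperner 1979), a boundary that bisects a ball has at least the area of an equatorial disc. Therefore

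$$\mathcal H^{p-1}\{\sigma=t,\ d<s\}\ge v_{p-1}s^{p-1}.$$

Since $|\nabla\sigma|\le1$, the coarea formula gives

$$\|g_0-g_1\|^2\ge\int_{-1}^1\int_{\{\sigma=t\}}(1-|t|-d)_+^2\,d\mathcal H^{p-1}\,dt\ge I.$$

Hence $I\le\kappa\le\kappa_0\le I$. □

## 6 Miscellaneous results

**Lemma 6.1** *If $[D]\le2$ and $0<s\le1$, then*

$$|D(z)|+(\beta-1)s|\nabla D(z)|\le C\big(s^{-p/2}\|D\|_{B(z,1)}+s^\beta\big).$$

*Thus $|D(z)|+(\beta-1)|\nabla D(z)|$ is bounded when $\|D\|_{B(z,1)}$ is bounded, and tends to zero with it, uniformly in $D$. The members of $\mathcal F$ are uniformly bounded and uniformly Lipschitz.*

**Proof.** On $B(z,s)$, $D$ differs by at most $2s^\beta$ from its Taylor polynomial of degree $\beta-1$. Rescale to the unit ball and use the equivalence of norms on such polynomials. For the last assertion use the same argument with $s=1$ and the $L_1$-norm. □

**Lemma 6.2** *Fix $R,J,\epsilon$ and $\gamma>0$. Uniformly in $z$ and in the true density $f$,*

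$$P(d(z,f)>t_\gamma)=o(m^{-\gamma}),\qquad P(d(z,f)>t_*)=o(1).$$

**Proof.** We have $d(z,f)=|\xi|$, where $\xi$ is the vector of standardized bin counts and has fixed dimension. For a unit vector $u$, the variable $u\cdot\xi$ is a sum of independent centred terms. Their total variance is at most $1$, and each is $O((nh^p)^{-1/2})$. Bernstein's inequality gives

$$P(u\cdot\xi>t)\le\exp\{-t^2/(2+o(1))\}\qquad\text{for }t=O(\sqrt{\log m}).$$

A union bound over a fixed, sufficiently fine net of unit vectors proves the first claim. The second follows because $\mathrm E|\xi|^2$ is bounded. □

The next lemma shows that, however a valley cuts a ridge, it costs nearly as much as a gate within a single ball of bounded radius.

**Lemma 6.3** *For each $\epsilon>0$ there is an integer $R$ with the following property. Let $[g_1]\le1$, and let $\Gamma$ be a path whose ends $x,y$ lie in different components of $\{g_1>0\}$. Suppose that $Z=\Gamma\cap\{g_1\le0\}$ does not meet $B(x,R)\cup B(y,R)$. Then there is a $z\in Z$ such that*

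$$\|g_0-g_1\|^2_{B(z,R)}\ge\kappa-\epsilon$$

*for every $g_0$ with $[g_0]\le1$ and $g_0\ge1$ on $\Gamma$. If $\Gamma$ is a segment, $\kappa$ may be replaced by $\kappa_0$.*

**Proof.** Let $\kappa_*$ stand for $\kappa$ or $\kappa_0$, as appropriate. Suppose that for each $z\in Z$ there is an admissible $g_0^z$ such that $D^z=g_0^z-g_1$ satisfies $\|D^z\|^2_{B(z,R)}<\kappa_*-\epsilon$. We construct a gate that contradicts the definition of $\kappa_*$. By Lemma 6.1, $|D^z|\le C_0$ on $B(z,R-1)$, where $C_0$ depends only on $p$ and $\beta$.

*Annuli on which $D^z$ is small.* Let $\eta\in(0,1/2)$ be small, depending only on $\epsilon,p,\beta$. Put

$$M=\exp(1/(2\eta)),\qquad r_1=C_0+2,\qquad r_{i+1}=10Mr_i.$$

Take a large integer $i_0$ and $R\ge r_{i_0+1}$. The unit neighbourhoods of the annuli $\{r_i\le|w-z|\le5Mr_i\}$, $i\le i_0$, are disjoint subsets of $B(z,R)$. On one of them the squared norm of $D^z$ is at most $\kappa_0/i_0$. For $i_0$ large, Lemma 6.1 therefore gives $r(z)\in\{r_1,\dots,r_{i_0}\}$ with

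$$|D^z(w)|+(\beta-1)|\nabla D^z(w)|\le\eta\qquad\text{for }r(z)\le|w-z|\le5Mr(z).\tag{10}$$

This annulus misses $Z$, because $D^z\ge1$ on $Z$.

*A passage that changes sides.* Cover $Z$ by balls $B(z,2Mr(z))$, at each step choosing an uncovered $z\in Z$ with the largest $r(z)$. By (10), every later centre is at distance more than $5Mr(z)$ from $z$. So the closed balls are disjoint and the process stops. None of them contains $x$ or $y$.

Let $U$ be the component of $\{g_1>0\}$ containing $x$. On the compact set of times at which $\Gamma$ is outside all the open balls, we have $g_1>0$. Hence there is a last such time at which $\Gamma$ is in $U$, and it is not the final time. As $U$ is open, $\Gamma$ then enters one of the balls, and when it next reaches the boundary it is in $\{g_1>0\}\setminus U$.

Call this passage $\Gamma'$. Move the centre $z$ of its ball to the origin, and write $r,g_0,D$ for $r(z),g_0^z,D^z$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $B(r)$ and to $0$ outside $B(r+1)$, whose first two derivatives are bounded independently of $r$. By (10),

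$$g_1+\chi D=g_0-(1-\chi)D\ge1-\eta\ \text{ on }\Gamma',\qquad[g_1+\chi D]\le1+C\eta.\tag{11}$$

The second bound holds because the derivative of order $\beta$ is a convex combination of those of $g_0$ and $g_1$, plus terms controlled by (10).

*A gradient bound.* For $\beta=2$ we claim that $|\nabla g_1(0)|\le2r$. Otherwise, in the direction $u$ of this gradient, $g_1$ has slope at least $r-2\ge C_0$ throughout $B(r+2)$. Then for $w\in\Gamma'$,

$$g_1(w+\chi(w)u)\ge g_1(w)+\chi(w)C_0\ge(g_1+\chi D)(w)>0.$$

The displaced path joins the ends of $\Gamma'$ within $\{g_1>0\}$, which is impossible.

*Stretching the ball.* For $|w|=2r\exp(\tau)$ define

$$q(\tau)=\min\{\eta\tau_+,1\},\qquad s=\exp\Big(-\int_0^\tau q\Big),\qquad\Phi(w)=sw.$$

The map $\Phi$ is the identity on $B(2r)$. It takes the closed ball of radius $2M^2r$ homeomorphically onto that of radius $2Mr$, and beyond the former it is constant along rays. With $\vartheta=w/|w|$, its Jacobian matrix is $s(\mathrm{Id}-q\vartheta\vartheta^T)$. This matrix has norm at most $s\le1$ and local Lipschitz constant at most $(3q+\eta)s/|w|$.

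For $\beta=1$ it follows that $[g_1\circ\Phi]\le1$. For $\beta=2$ and $|w|\ge2r$ we have

$$|\nabla g_1(\Phi(w))|\le2r+s|w|\le2s|w|.$$

Also $s^2\le\exp(-q^2/\eta)$. So the local Lipschitz constant of $\nabla(g_1\circ\Phi)$ is at most

$$s^2(1+6q+2\eta)\le1+2\eta+6q\exp(-q^2/\eta)\le1+5\sqrt\eta.$$

Put $\tilde g_1=g_1\circ\Phi$ and $\tilde g_0=(g_1+\chi D)\circ\Phi=\tilde g_1+\chi D$. Then $[\tilde g_i]\le1+C\sqrt\eta$. Pull $\Gamma'$ back to the ball of radius $2M^2r$ and approximate it by a polygonal path with the same ends. By (11) we can keep $\tilde g_0\ge1-2\eta$ on this path. Its ends lie in different components of $\{\tilde g_1>0\}$, since $\Phi$ maps this set into $\{g_1>0\}$. If $\Gamma$ is a segment, then $\Gamma'$ and its pull-back are diameters.

Let $\zeta^\beta=(1-2\eta)/(1+C\sqrt\eta)$. The functions $\tilde g_i(\zeta\,\cdot)/(1-2\eta)$ form a gate, which is straight if $\Gamma$ is a segment. Their squared distance is at most $\zeta^{-p}(1-2\eta)^{-2}(\kappa_*-\epsilon)$. This is less than $\kappa_*$ for small $\eta$, a contradiction. □

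For the lower bounds we mount a gate on each edge of a lattice.

**Lemma 6.4** *Fix a gate $(g_0,g_1)$. There are constants $A_0,C_1$ such that the following holds for all $A\ge A_0$ and all integers $1\le N<N'$. To each edge set $\omega$ of $\{0,\dots,N\}^p$ one can assign a function $G_\omega$ with these properties.*

*(a) $[G_\omega]\le A^\beta$, $|G_\omega|\le C_1$, $G_\omega(0)\ge1$ and $G_\omega(N'u_1)=1$. The support lies within distance $1$ of $[0,N]^p\cup[0,N']u_1$.*

*(b) If $\omega$ joins $0$ to $Nu_1$ by $l$ edges, then $G_\omega\ge1$ on a path from $0$ to $N'u_1$ of length at most $N'+C_1l$. If these edges lie on the first axis and the gate is straight, this path is the segment.*

*(c) If $\omega$ does not join $0$ to $Nu_1$, then $0$ and $N'u_1$ lie in different components of $\{G_\omega>0\}$.*

*(d) For $e\notin\omega$, the difference $G_{\omega+e}-G_\omega$ is a rigidly moved copy of $(g_0-g_1)(A\,\cdot)$ that depends only on $e$. These copies have disjoint supports.*

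**Proof.** Let $r=1/40$. Choose a simple polygonal arc from $-u_1/2$ to $u_1/2$ that follows the first axis outside $B(1/10)$ and meets the closure of $B(3r)$ exactly in the two radii with directions $z_-$ and $z_+$. A straight gate is first rotated so that the arc can be the segment.

For a small $\eta>0$, take smooth functions $w,\chi$ with values in $[0,1]$ as follows. The function $w$ equals $1$ on the arc and on $B(r)$, and is supported in the union of $B(2r)$ and the $\eta$-neighbourhood of the arc. The function $\chi$ equals $1$ on $B(2r)$ and vanishes outside $B(3r)$. For $A\ge R_0/r$ put

$$T_i(z)=w(z)\{\chi(z)g_i(Az)+1-\chi(z)\},\qquad i=0,1.$$

On $B(r)$ we have $T_i=g_i(A\,\cdot)$. Outside $B(r)$, $T_i$ depends neither on $i$ nor on $A$. Both functions equal $1$ at $\pm u_1/2$ and are nonnegative outside $B(3r)$. Following the arc and the rescaled path of the gate gives a path of bounded length from $-u_1/2$ to $u_1/2$ on which $T_0\ge1$.

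For small $\eta$, the support of $w$ outside $B(2r)$ splits into two disjoint closed parts, one along each half of the arc. They meet the sphere of radius $2r$ inside circular cones about $z_-$ and $z_+$ on which $g_1(A\,\cdot)>0$ outside $B(R_0/A)$. A path in $\{T_1>0\}$ from one part to the other would cross $B(2r)$ with $g_1(A\,\cdot)>0$. It would then connect $z_-$ to $z_+$ in $\{g_1>0\}$, which is impossible. Hence $\{T_1>0\}$ is the union of two disjoint open sets, one attached to each endpoint and containing all points of $\{T_1>0\}$ within distance $1/4$ of that endpoint.

Place a copy of $T_0$ on each edge of $\omega$ and a copy of $T_1$ on every other edge of the box, using one fixed rigid motion per edge. On each axis edge between $Nu_1$ and $N'u_1$, place a copy of a fixed smooth nonnegative function that equals $1$ on the edge and is supported in its $\eta$-neighbourhood. Let $G_\omega$ be the sum.

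Supports belonging to different edges overlap only within distance $1/4$ of a common endpoint, where all terms are nonnegative. The derivative of order $\beta$ is bounded by $A^\beta$ in the central balls and by a constant elsewhere. This proves (a) for large $A_0$, and also (b) and (d).

For (c), assign the positivity set of a copy of $T_0$, or of an added axis edge, to the graph component containing its edge. Assign the two parts of the positivity set of a copy of $T_1$ to the components of the respective endpoints. These open sets cover $\{G_\omega>0\}$, and sets assigned to different components are disjoint. □

**Proposition 6.5** *Assume A1, and take a scheme with exponents $\gamma_0\ge0$, $\gamma_1>0$ and length $l$. If $hl=o(\Lambda_n-|x-y|)$ and $c\kappa<(\sqrt{\gamma_0}+\sqrt{\gamma_1})^2$, then $\mathrm{Err}_n(\Lambda_n,c)\to1$. If the path in (S3) lies on the first axis and $c\kappa_0<(\sqrt{\gamma_0}+\sqrt{\gamma_1})^2$, then $\mathrm{Err}_n(|x-y|,c)\to1$.*

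**Proof.** Take coordinates with $x=0$ and $y=|x-y|u_1$. Choose a gate, straight in the second case, and $\lambda'<\lambda$ such that

$$c':=c\,\|g_0-g_1\|^2\lambda/\lambda'<(\sqrt{\gamma_0}+\sqrt{\gamma_1})^2.$$

Replace $f_*$ by $s^pf_*(s\,\cdot)$ with $s^p=\lambda'/\lambda$. Now $[f_*]<L$, and $f_*=\lambda'$ on a neighbourhood of the segment.

*The densities.* For large $n$ choose $A\in[A_0,2A_0]$ such that $N'=|x-y|/(Ah)$ is an integer. Since $Nh\to0$, we have $N<N'$. Put

$$\psi_\omega=\delta\,G_\omega\big(\cdot/(Ah)\big),\qquad f_\omega=\Big(1-\int\psi_\omega\Big)f_*+\psi_\omega.$$

The support of $\psi_\omega$ lies within distance $o(1)$ of the segment, where $f_*$ is constant. Also $[\psi_\omega]\le\delta/h^\beta=L$. So for large $n$, $f_\omega\in\mathcal F$ and $f_\omega\ge f_*/2$, with

$$\lambda_{f_\omega}=\Big(1-\int\psi_\omega\Big)\lambda'+\delta.$$

By (S1) and Lemma 6.4(c), every path from $x$ to $y$ has a first point where $\psi_\omega=0$, and there $f_\omega=\lambda_{f_\omega}-\delta$. Thus $f_\omega\in H_1(\delta)$. By (S3) and Lemma 6.4(b), $f_{\omega+e}$ satisfies the null hypothesis with probability tending to one.

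By Lemma 6.4(d),

$$f_{\omega+e}-f_\omega=\varphi_e-\mu f_*.$$

Here the $\varphi_e$ have disjoint supports, $\int\varphi_e^2=\delta^2h^p\|g_0-g_1\|^2$, $\mu=\int\varphi_e$, and $\int|\varphi_e|=O(\delta h^p)$.

*One hidden perturbation.* Let $f$ be any of the densities $f_\omega$, and let $S$ be a set of at least $m^\gamma$ edges. Fix $\sigma\in[-1,1]$ with $\sigma^2c'<\gamma$, and put $f^e=f+\sigma(\varphi_e-\mu f_*)$. We claim that, uniformly in $f$ and $S$,

$$\Big\|P_f^n-|S|^{-1}\sum_{e\in S}P^n_{f^e}\Big\|_{TV}\to0.\tag{12}$$

We use the truncated second moment method (see Ingster and Suslina 2003). Let $U_e=(f^e-f)/f$ and $\mathcal L_e=\prod_i(1+U_e(X_i))$. Then $\sup|U_e|=O(\delta)$, and by (3),

$$n\int U_e^2f=(2\sigma^2c'+o(1))\log m,\qquad n\int U_eU_{e'}f=O(n\delta^2h^{2p})=o(1)\quad(e\ne e').$$

Under $f^e$, the variable $\log\mathcal L_e$ has mean $(\sigma^2c'+o(1))\log m$ and variance $O(\log m)$. Pick $\gamma'\in(\sigma^2c',\gamma)$ and let $\mathcal L'_e=\mathcal L_e\mathbf 1(\mathcal L_e\le m^{\gamma'})$. Chebyshev's inequality gives $\mathrm E_f\mathcal L_e'\to1$. Moreover,

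$$\mathrm E_f(\mathcal L'_e)^2\le m^{\gamma'},\qquad\mathrm E_f\mathcal L'_e\mathcal L'_{e'}\le\Big(1+\int U_eU_{e'}f\Big)^n=1+o(1).$$

So the average of the $\mathcal L'_e$ tends to $1$ in $L_2$. The average of the $\mathcal L_e$ then tends to $1$ in $L_1$, which is (12).

*A partly open gate.* Let $\theta=\sqrt{\gamma_0}/(\sqrt{\gamma_0}+\sqrt{\gamma_1})$. Consider the three laws of the sample obtained by drawing $(\omega,e)$ and using the densities

$$f_\omega,\qquad(1-\theta)f_\omega+\theta f_{\omega+e},\qquad f_{\omega+e}.$$

If $\gamma_0=0$, the first two laws coincide. Otherwise $\theta^2c'<\gamma_0$. Conditioning on $\omega$ and using (S2), (S3) and (12) with $\sigma=\theta$ shows that their distance tends to zero.

Likewise $(1-\theta)^2c'<\gamma_1$. Conditioning on $\omega+e$ and using (12) with $\sigma=\theta-1$ shows that the distance between the last two laws tends to zero. Hence the total variation distance between the first and third laws tends to zero, and $\mathrm{Err}_n\to1$. □

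It remains to construct a scheme with the optimal exponents.

**Theorem 6.6** *Let $p\ge3$ and $1\le a\le p/2$. For each $k\ge1$ there are $N=O(k^32^k)$ and a random pair $(\omega,e)$ in $\{0,\dots,N\}^p$ satisfying (S1) and (S2), with the following property. With probability $1-O(1/k)$,*

$$|S_0|\ge2^{pk}/k,\qquad|S_1|\ge2^{ak}/k,$$

*and $\omega+e$ joins $0$ to $Nu_1$ by at most $k^62^{ak}$ edges.*

**Proof.** We work first in a weighted graph, similar in shape to the fat-trees of Leiserson (1985), and then embed it in the lattice. Constants $C$ depend only on $p$.

*The graph.* Take a rooted tree with levels $0,\dots,k$, in which every node of level $j\ge1$ has $2^p$ children at level $j-1$. Put $\rho=2^{p-a}$, so that $\rho\ge2$ and $\rho^2\ge2^p$.

Replace each node by $W$ labelled copies, where $W$ is chosen below. Join every copy of a node of level $j<k$ to every copy of its parent by an edge of weight $\rho^j$. Add two vertices $s,t$, counted as level $k$, and join each to every copy of the root with weight $W\rho^k/2$. Let $\mathcal B$ be the set of edges between levels $0$ and $1$ of the tree. They have weight $1$, and $|\mathcal B|=W^22^{pk}$.

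Consider the random walk that chooses edges in proportion to their weights and stops at $\{s,t\}$. It projects to the walk on the tree with conductances $\rho^j$, absorbed through an edge of conductance $\rho^k$ at the root. Given the projection, the labels after time $0$ are independent and uniform, and a fair coin decides between $s$ and $t$.

Let $\mathcal G(Q,Q')$ be the expected number of visits of the projected walk to $Q'$ when started at $Q$. Suppose $Q'$ has level $i$ and the lowest common ancestor of $Q$ and $Q'$ has level $j$. The electrical formula for the Green function (Lyons and Peres 2016, Chapter 2) gives

$$\mathcal G(Q,Q')=\pi(Q')\sum_{\nu=j}^k\rho^{-\nu}\le C\rho^{i-j},$$

where $\pi(Q')\le C\rho^i$ is the total conductance at $Q'$. For given $Q,i,j$ there are at most $2^{p(j-i)}$ such nodes $Q'$. Using $\rho^2\ge2^p$ and $a\ge1$, respectively, we obtain

$$\sum_{Q'}\mathcal G(Q,Q')^2\le Ck^2,\qquad\sum_{Q'}\mathcal G(Q,Q')\,2^{\mathrm{level}(Q')}\le C\sum_{i\le j\le k}2^{a(j-i)+i}\le Ck^22^{ak}.\tag{13}$$

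Start independent walks at the two ends of an edge of $\mathcal B$. For any pair of times other than $(0,0)$ at which the projections coincide, the labels agree with probability $1/W$. By (13) and the Cauchy–Schwarz inequality, the walks share a vertex outside $\{s,t\}$ with probability at most $Ck^2/W$. Choose $W=O(k^2)$ so that this is at most $1/4$. Then, with probability at least $1/4$, the walks are disjoint and end at different terminals.

*The forest.* Let $\Psi$ range over spanning forests consisting of two trees, one containing $s$ and one containing $t$. Let $w(\Psi)$ be the product of its edge weights, and $Z_2=\sum_\Psi w(\Psi)$. Let $Z_1$ be the corresponding sum over spanning trees. Deleting the first edge on the path from $s$ to $t$ in a spanning tree shows that

$$Z_1\le\tfrac12W^2\rho^kZ_2.\tag{14}$$

By Wilson's (1996) theorem, the law $w/Z_2$ is generated as follows. Start from $\{s,t\}$, and for the vertices in any order add the loop erasure of a walk stopped on reaching the part already built. Let $S_0(\Psi)$ be the set of edges of $\mathcal B$ joining the two trees. Starting the algorithm at the two ends of $e\in\mathcal B$ shows that $e\in S_0(\Psi)$ with probability at least $1/4$. Hence

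$$Z:=\sum_\Psi w(\Psi)|S_0(\Psi)|\ge Z_2|\mathcal B|/4.\tag{15}$$

Now draw $(\Psi,e)$ with probability $w(\Psi)\mathbf 1(e\in S_0(\Psi))/Z$. Given $\Psi$, the edge $e$ is uniform on $S_0(\Psi)$. The spanning tree $T=\Psi+e$ has $w(T)=w(\Psi)$. So, given $T$, the edge $e$ is uniform on the set $S_1(T)$ of edges of $\mathcal B$ on the path from $s$ to $t$. By (14) and (15), for any $d>0$,

$$P(|S_0|<d)\le\frac{dZ_2}Z\le\frac{4d}{2^{pk}},\qquad P(|S_1|<d)\le\frac{dZ_1}Z\le\frac{2d}{2^{ak}}.\tag{16}$$

Define the *cost* of a path as the sum of $2^{\mathrm{level}}$ over its vertices. The path from $s$ to $t$ in $T$ consists of $e$ and the paths in $\Psi$ from the ends of $e$ to the terminals. Under $w/Z_2$, the path from a fixed vertex to its terminal is a loop-erased walk, so by (13) its expected cost is $O(k^22^{ak})$. By (15), the law of $(\Psi,e)$ is at most four times the product of $w/Z_2$ and the uniform law on $\mathcal B$. Therefore the path from $s$ to $t$ has expected cost $O(k^22^{ak})$.

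*The embedding.* Use $K=(k+1)W+2$ colours $0,\dots,K-1$. Give $s$ colour $0$, give $t$ colour $1$, and give each pair (level, label) a colour of its own. Let $N=K2^k$. Identify the nodes of level $j$ with the cubes of side $K2^j$ in the dyadic subdivision of $\{0,\dots,N-1\}^p$. Associate $s$ and $t$ with the whole cube.

For a vertex $v$ of colour $\alpha$, let $Y_v$ be the set of lattice points in its cube having at least $p-1$ coordinates congruent to $\alpha$ modulo $K$. This is a connected grid of lines, with graph diameter $O(K2^{\mathrm{level}(v)})$. The sets $Y_v$ are disjoint. Equal colours belong to disjoint cubes, and no point can serve two colours because $2(p-1)>p$.

Consider an edge $vv'$ with colours $\alpha,\alpha'$, where $v$ is the parent copy or the terminal. Choose a level-$0$ cube inside the cube of $v'$. In its local coordinates, join

$$(\alpha',\alpha,\dots,\alpha,\alpha)\in Y_v\quad\text{to}\quad(\alpha',\alpha',\dots,\alpha',\alpha)\in Y_{v'}$$

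by changing the $p-2$ middle coordinates one after another in unit steps. This *connector* has between $1$ and $pK$ edges.

A point with first coordinate $\alpha'$ and last coordinate $\alpha$ has $p-1$ equal coordinates only if it is one of the two ends. So the interior of the connector avoids all the sets $Y_u$. Distinct connectors are disjoint, since the level-$0$ cube and the first and last coordinates determine $v$ and $v'$.

Let $\omega$ consist of:

- all lattice edges within each $Y_v$;
- all edges of each connector except its first;
- the first edge of each connector whose graph edge belongs to $\Psi$;
- the edge from $(N-1,1,\dots,1)\in Y_t$ to $(N,1,\dots,1)$, and a shortest path from there to $Nu_1$.

Identify $e$ with the first edge of its connector. Since $0\in Y_s$, property (S1) holds. The correspondence between edge sets of the graph and their lattice images is one-to-one, so (S2) and (16) carry over.

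Finally, $\omega+e$ joins $0$ to $Nu_1$ by a path whose length is at most $CK$ times the cost of the path from $s$ to $t$. This bound has expectation $O(k^52^{ak})$. Markov's inequality and (16) complete the proof. □
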